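# Neighbor Based Pricing of Bermudan Options with Bounded, Computable Transition Densities at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The holder of a Bermudan option chooses one of the dates $0,\dots,T$ at which to collect a payoff. In dimension $d$, the nearest neighbor estimator of Agarwal and Juneja prices it from a computational budget $\Gamma$ with a mean square error of order $\Gamma^{-\min(1,8/(4+d))}$ at best. We assume that payoffs lie in $[0,1]$ and that the transition densities, relative to probability measures we can sample, can be evaluated and are bounded by $L$. We select neighbors by likelihood ratio and give each point a random number of them. Once $\Gamma/T$ is large, the resulting lower and upper biased estimators have mean square error $O(L^2T\Gamma^{-1}\log^2\Gamma)$, with an absolute constant and no smoothness or margin condition. On the unit cube, with twice continuously differentiable transition densities and Lipschitz payoffs, a variant attains $O(\Gamma^{-1-2/d}\log^{2+2/d}\Gamma)$ for fixed $T$ and $d$. For $T\ge2$ and fixed $L\ge2$, lower bounds show that, up to logarithms, the first rate is optimal in both $T$ and $\Gamma$ and the second in $\Gamma$. The bound $L$ may itself grow with the dimension and the frequency of exercise.

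*Keywords*: Bermudan option; dynamic programming; stochastic mesh; rejection sampling; randomized multilevel estimation.

*Subject Classification*: 65C05, 65Y20, 91G60

## 1. Introduction

An option is a contract that lets its holder claim a payoff tied to the state of some underlying assets. A European option has one exercise date, and its price is an expected discounted payoff under the risk-neutral measure. Averaging over simulated paths with $T$ steps gives this price with mean square error (MSE) of order $T/\Gamma$ from a computational budget $\Gamma$. A Bermudan option has several exercise dates, so its price also involves an optimization over exercise policies. We ask how much extra computation this requires.

Let $X_0=x_0,X_1,\dots,X_T$ be a Markov chain in a Borel set $\mathcal A\subset\mathbb R^d$, and let $g_l:\mathcal A\to[0,1]$ be measurable discounted payoffs. Write $P_l\phi(x)=\mathbb E[\phi(X_{l+1})\mid X_l=x]$. The option values $V_l$ and continuation values $C_l$ satisfy
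$$V_T=g_T,\qquad C_l=P_lV_{l+1},\qquad V_l=\max(g_l,C_l),\quad l=0,\dots,T-1. \tag{1}$$
The price is $V_0(x_0)=\sup_\tau\mathbb E[g_\tau(X_\tau)]$, which we abbreviate to $V_0$.

Agarwal and Juneja [2015] estimate $C_l(x)$ by averaging over those of $M$ simulated paths that pass near $x$. They assume smoothness and a margin condition, which limits the probability that $|C_l-g_l|$ is small. Their lower biased estimator has bias $O(M^{-4/(4+d)})$. Its MSE is of order $\Gamma^{-\min(1,8/(4+d))}$ when a neighbor search has constant cost, and larger otherwise. For confidence intervals they add an upper biased estimator that evaluates transition densities, and they give no rate for it. Belomestny [2011] obtains better exponents by local polynomial regression, but these also tend to zero as $d$ grows.

Transition densities can remove $d$ from the exponent, as in the random grids of Rust [1997] and the stochastic mesh of Broadie and Glasserman [2004]. A mesh links all pairs of points at consecutive dates, so its cost is quadratic in its size. Belomestny *et al.* [2020] prove a complexity bound for it that corresponds to MSE $\Gamma^{-1/2}$, up to logarithms. Under a margin condition, the multilevel method of Belomestny *et al.* [2015] reaches $\Gamma^{-4/5}$, the best rate we know for a mesh with general densities. For Gaussian densities, Broadie and Yamamoto [2003] accelerate the mesh by the fast Gauss transform.

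Nested simulation needs no densities. The multilevel estimator of Zhou *et al.* [2023] has MSE $O(\Gamma^{-1})$ under a margin condition, and Syed and Wang [2023] treat more general nested expectations. These estimators branch at every date, so their cost is exponential in $T$. The method of Goldberg and Chen [2018] is polynomial in $T$ for each fixed accuracy.

We propose a mesh in which a point has only $O(\log^2 m)$ links on average, yet the accuracy is that of $m$ links per point. Several ingredients are known:

- Serving all states by rejection from one list of proposals is the rejection coupler of Murdoch and Green [1998].
- The randomized telescoping sum is due to McLeish [2011] and Rhee and Glynn [2015]. Blanchet and Glynn [2015] applied it to functions of a mean.
- Olsson and Westerborn [2017] replace quadratic backward sums by a few draws per particle in linear smoothing problems.
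- Summing conditional variances over time follows Azar *et al.* [2013], and our policy evaluation uses an approximating martingale in the sense of Henderson and Glynn [2002].
- For smooth densities we split the kernel into an interpolant and a residual. Heinrich and Mathé [1993] used this idea to obtain the same exponent for linear integral equations.

Our work is to make the randomization stable through arbitrarily many nonlinear steps of (1), and to evaluate the resulting policy at no greater order of cost. For bounded, computable transition densities we obtain:

1. Lower and upper biased estimators with MSE $O(L^2T\Gamma^{-1}\log^2\Gamma)$ for large $\Gamma/T$, with all arithmetic counted.
2. Under the margin condition, a bias of order $m^{-1}\log m$ for the lower estimator, at a cost nearly linear in $m$.
3. MSE $\Gamma^{-1-r/d}$, up to logarithms and a power of $T$, on the unit cube with densities of Hölder order $r\le2$ and payoffs of Hölder order $r/2$.
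4. Lower bounds that match the first rate in $(T,\Gamma)$ and the third in $\Gamma$, up to logarithms, for $T\ge2$ and fixed $L\ge2$.

Both of our estimators evaluate densities, whereas in Agarwal and Juneja [2015] only the upper one does.

Section 2 describes the estimators and Sec. 3 states the main theorem. Section 4 gives an example and Sec. 5 concludes. The proofs are in Appendix A.

## 2. Option Pricing with Likelihood Ratio Neighbors

We charge one unit for an arithmetic operation or comparison of real numbers, an evaluation of a payoff or density, or a draw from a uniform distribution or from a measure $\mu_l$ below. *Cost* means the expected total charge.

**Assumption 1.** There are probability measures $\mu_1,\dots,\mu_T$ on $\mathcal A$ that we can sample. Given $X_l=x$, the state $X_{l+1}$ has a density $f_l(x,\cdot)$ with respect to $\mu_{l+1}$. The functions $f_l$ are jointly measurable, can be evaluated, and satisfy $f_l\le L$.

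For example, if $\mathcal A$ is a box and the Lebesgue transition densities are at most $c$, we may take $\mu_l$ uniform and $L=c\,\mathrm{vol}(\mathcal A)$.

Given an integer $J\ge1$, a *level* is a random variable $\lambda\in\{0,\dots,J\}$ with $\mathbb P(\lambda\ge j)=2^{-j}$ for $0\le j\le J$. We use the randomized telescoping sum in the following form.

**Lemma 1.** *For real numbers $g,A_0,\dots,A_J$, put $\Phi_j=\max(g,A_j)$ and*
$$W=\Phi_0+\sum_{j=1}^{\lambda}2^j(\Phi_j-\Phi_{j-1}). \tag{2}$$
*Then*
$$\mathbb E[W]=\Phi_J,\qquad \mathrm{Var}(W)\le\sum_{j=0}^{J-1}2^j(A_J-A_j)^2,\qquad \mathbb E[2^\lambda]=1+J/2.$$

### 2.1. *Lower biased estimator*

Fix $J\ge3$, and set $n_j=J2^{j+1}$ and $m=n_J$. In particular $m\ge48$.

In Phase 1, each date $l=1,\dots,T$ receives an infinite list $(Y_l^{(k)},U_l^{(k)},\lambda_l^{(k)})_{k\ge1}$. Here $Y_l^{(k)}$ has law $\mu_l$, $U_l^{(k)}$ is uniform on $(0,1)$, $\lambda_l^{(k)}$ is a level, and all these variables are independent. Only an initial segment of each list will be generated.

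We call entry $k$ at date $l+1$ a *neighbor* of the state $x$ at date $l$ if
$$L\,U_{l+1}^{(k)}\le f_l(x,Y_{l+1}^{(k)}). \tag{3}$$
Let $k_1<k_2<\cdots$ be the indices of the neighbors of $x$. For each $x$ there are almost surely infinitely many. Starting from $W_T(x,\lambda)=\hat V_T(x)=g_T(x)$, define backwards in time
$$A_{l,j}(x)=\frac1{n_j}\sum_{i=1}^{n_j}W_{l+1}\big(Y_{l+1}^{(k_i)},\lambda_{l+1}^{(k_i)}\big),\qquad \hat C_l=A_{l,J},\qquad \hat V_l=\max(g_l,\hat C_l). \tag{4}$$
Let $W_l(x,\lambda)$ be (2) with $g=g_l(x)$ and $A_j=A_{l,j}(x)$. Its mean over $\lambda$ is $\hat V_l(x)$, but it involves only $n_\lambda$ neighbors, and $\mathbb E[n_\lambda]=J(J+2)$.

In Phase 2, generate a single independent path $Z_0=x_0,Z_1,\dots,Z_T$ of the chain. The estimated exercise policy is
$$\hat\tau=\min\{l<T:g_l(Z_l)\ge\hat C_l(Z_l)\},$$
with $\hat\tau=T$ if the set is empty. For each $l<T$, compute a replicate $C_l'$ of $\hat C_l(Z_l)$ from a fresh, independent list at date $l+1$, keeping the Phase 1 function $W_{l+1}$. The lower biased estimator is
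$$v^-=\hat V_0(x_0)+\sum_{l<\hat\tau}\big(C_l'-\hat C_l(Z_l)\big). \tag{5}$$
It is computed as follows.

**Step 1.** By rejection, generate $Z$ and, for each $l<T$, the $m$ fresh pairs (state, level) at date $l+1$ that enter $C_l'$.

**Step 2.** Go through $l=0,\dots,T-1$. The *queries* at date $l$ are $(Z_l,J)$, the fresh pairs at that date, and the Phase 1 entries generated at that date. For each query $(x,\lambda)$, scan the Phase 1 list at date $l+1$ from its start, extending it when necessary, until $n_\lambda$ neighbors are found. Store their indices.

**Step 3.** Going backwards from date $T$, compute and store $W_l$ at all generated entries and fresh pairs. Also compute $\hat C_l(Z_l)$ and $C'_l$ for $l<T$.

**Step 4.** Find $\hat\tau$ and return (5).

#### 2.1.1. *Bias*

The error of the continuation value estimates does not accumulate over the dates.

**Proposition 1.** *Under Assumption 1, for all $l<T$ and $x\in\mathcal A$,*
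$$\mathbb E\big[(\hat C_l(x)-C_l(x))^2\big]\le 4/m.$$

The margin condition, which is Assumption 4 of Agarwal and Juneja [2015], is needed only for the refined bias bounds.

**Assumption 2.** For $l<T$ and $u>0$, $\ \mathbb P(|C_l(X_l)-g_l(X_l)|\le u)\le K_lu$.

**Proposition 2.** *Under Assumption 1, $v^-$ and $g_{\hat\tau}(Z_{\hat\tau})$ have the same conditional mean given Phase 1. Hence $\mathbb E[v^-]\le V_0$. If Assumption 2 also holds, then*
$$0\le V_0-\mathbb E[v^-]\le4\Big(\sum_{l=0}^{T-1}K_l\Big)\frac{\log m}{m}.$$

#### 2.1.2. *Mean square error and cost*

**Proposition 3.** *Under Assumption 1,*
$$\mathbb E[(v^--V_0)^2]\le100/m.$$
*The cost of Steps 1–4 is at most $D_0L^2T(m+\log L)\log^2m$, where $D_0$ is an absolute constant.*

**Remark 1.** The usual Phase 2 averages $g_{\hat\tau}$ over many paths. It would need about $m$ paths, with $m$ neighbors for each decision, and the cost would again be quadratic. The sum in (5) has second moment $O(1/m)$, so one path suffices.

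### 2.2. *Upper biased estimator*

The same computation provides $v^+=\hat V_0(x_0)$.

**Proposition 4.** *Under Assumption 1, $\mathbb E[v^+]\ge V_0$ and $\mathbb E[(v^+-V_0)^2]\le4/m$.*

By Chebyshev's inequality, $v^+\pm2/\sqrt{\alpha m}$ is therefore a confidence interval for $V_0$ with coverage at least $1-\alpha$, for every $m$ as above and every $T$.

### 2.3. *Smooth transition densities*

Let $|\cdot|$ be the maximum norm. For $0<r\le1$, we call $\phi$ *$r$-Hölder with constant $L$* if $|\phi(z)-\phi(z')|\le L|z-z'|^r$. For $1<r\le2$, we require its first partial derivatives to be bounded by $L$ and $(r-1)$-Hölder with constant $L$.

**Assumption 3.** $\mathcal A=[0,1]^d$ and each $\mu_l$ is Lebesgue measure. For some $r\in(0,2]$, each $f_l$ is $r$-Hölder on $\mathcal A\times\mathcal A$ and each $g_l$ is $(r/2)$-Hölder, all with constant $L$.

We modify Phase 1. Take an integer $n\ge2$, and put $h=1/n$, $M=n^{2d}$ and $J=\lceil\log_2M\rceil$. Let $\bar f_l$ be the multilinear interpolant of $f_l$ on the grid of spacing $h$ in $\mathcal A\times\mathcal A$.

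Divide $\mathcal A$ into $M$ cubes of side $h^2$. At each date $l\ge1$, draw $Y_l^{(k)}$ uniformly from cube $k$ and attach a *mark* $\xi_l^{(k)}$. A mark $\xi=(\lambda,I_1,I_2,\dots)$ consists of a level and of uniform indices in $\{1,\dots,M\}$, generated as needed. All these variables are independent.

Start from $W_T(x,\xi)=\hat V_T(x)=g_T(x)$. At date $l$, abbreviate $Y_k=Y_{l+1}^{(k)}$ and $w_k=W_{l+1}(Y_k,\xi_{l+1}^{(k)})$, and set
$$A_J=\hat C_l(x)=\frac1M\sum_{k=1}^Mf_l(x,Y_k)w_k,\qquad \hat V_l=\max(g_l,\hat C_l), \tag{6}$$
$$A_j=\frac1M\sum_{k=1}^M\bar f_l(x,Y_k)w_k+2^{-j}\sum_{i=1}^{2^j}(f_l-\bar f_l)(x,Y_{I_i})\,w_{I_i},\qquad j<J. \tag{7}$$
Define $W_l(x,\xi)$ by (2) with $g=g_l(x)$. The replicate $C_l'$ is (6) at $x=Z_l$, with fresh points and marks at date $l+1$. The policy $\hat\tau$ and the estimators $v^\pm$ are defined as before.

**Proposition 5.** *Under Assumptions 1 and 3 there are $D_1$ and $M_0$, depending only on $d,r,L$, such that the following holds for $M\ge\max(T,M_0)$. The modified estimators cost at most $D_1TM\log M$ and satisfy*
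$$\mathbb E[v^-]\le V_0\le\mathbb E[v^+],\qquad \mathbb E[(v^\pm-V_0)^2]\le D_1TM^{-1-r/d}\log M.$$
*If Assumption 2 also holds, then $V_0-\mathbb E[v^-]\le D_1(\sum_lK_l)\,TM^{-1-r/d}\log^2M$.*

## 3. Optimal Allocation of Computational Budget

Each algorithm has a single size parameter. Taking it as large as the budget permits gives our main result.

**Theorem 1.** *Let the payoffs take values in $[0,1]$ and let Assumption 1 hold. In each case below there are estimators of cost at most $\Gamma$ with $\mathbb E[v^-]\le V_0\le\mathbb E[v^+]$ and the stated error.*

(i) *If $\Gamma/T$ exceeds a constant depending only on $L$, then, with an absolute constant $D$,*
$$\mathbb E[(v^\pm-V_0)^2]\le D\,L^2\,\frac T\Gamma\,\log^2\frac\Gamma T .$$

(ii) *If Assumption 3 also holds, there is $D=D(d,r,L)$ such that, whenever $\Gamma\ge3$ and $\Gamma/\log\Gamma\ge DT^2$,*
$$\mathbb E[(v^\pm-V_0)^2]\le D\,(T\log\Gamma)^{2+r/d}\,\Gamma^{-1-r/d}.$$

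For the lower bounds, consider any randomized algorithm that adaptively requests values $g_l(x)$, values $f_l(x,y)$, or draws of $X_{l+1}$ given $X_l=x$. Its other operations are free. This covers regression, mesh and nested simulation methods.

**Proposition 6.** *Let $\mathcal A=[0,1]^d$, let each $\mu_l$ be Lebesgue measure, and let $L\ge2$, $T\ge2$ and $\Gamma\ge1$. Suppose that an algorithm makes at most $\Gamma$ requests in expectation on every model of the class considered.*

(i) *Over the models satisfying Assumption 1, its worst-case MSE is at least $c\min(1,T/\Gamma)$, with an absolute constant $c>0$.*

(ii) *Over the models satisfying Assumptions 1 and 3, its worst-case MSE is at least $c\,\Gamma^{-1-r/d}$, with $c=c(d,r)>0$.*

Table 1. MSE bounds as $\Gamma\to\infty$, with logarithms omitted. The first two rows count simulated paths only.

| Method | Access to the model | Main conditions | MSE |
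|---|---|---|---|
| Agarwal and Juneja [2015] | paths | three derivatives, margin | $\Gamma^{-\min(1,8/(4+d))}$ |
| Belomestny [2011] | paths | three derivatives, margin | $\Gamma^{-\min(1,12/(6+d))}$ |
| Belomestny *et al.* [2015], mesh | densities | margin | $\Gamma^{-4/5}$ |
| Zhou *et al.* [2023] | restarts | margin | $\Gamma^{-1}$, constant exponential in $T$ |
| Theorem 1(i) | densities | bounded densities | $L^2T\,\Gamma^{-1}$ |
| Theorem 1(ii), $r=2$ | densities | cube, $C^2$ densities, Lipschitz payoffs | $\Gamma^{-1-2/d}$, constant polynomial in $T$ |

### 3.1. *For bounded densities*

For fixed $L$, a small root mean square error $\varepsilon$ costs $O(T\varepsilon^{-2}\log^2(1/\varepsilon))$, and order $T\varepsilon^{-2}$ is necessary. The hard instances in Proposition 6 are European options. In the worst case over this class, early exercise therefore adds at most a squared logarithm to the cost of pricing.

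### 3.2. *For smooth densities*

For fixed $T$, part (i) is a squared logarithm behind the methods that already attain $\Gamma^{-1}$. Part (ii) is faster than $\Gamma^{-1}$ by a power of $\Gamma$ in every dimension, and its exponent cannot be improved. Its smoothness assumption concerns transition densities and payoffs, whereas that of Agarwal and Juneja [2015] concerns marginal densities and continuation values.

## 4. An Example

Let $X$ be a standard Brownian motion in $\mathbb R^d$ observed at the times $l/T$. A Black–Scholes model with bounded payoffs takes this form once the map from the Brownian motion to the asset prices is absorbed into $g_l$.

Modify the chain so that from any state outside $[-a,a]^d$ it moves as it would from the origin. The two chains can be coupled until the first exit from this box, so their prices differ by at most $2de^{-a^2/2}$.

Let $\varphi$ be the density of one increment. The envelope $\sup_{|x|\le a}\varphi(y-x)$ is a product of explicit one-dimensional functions, with integral
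$$L=\big(1+a\sqrt{2T/\pi}\,\big)^d.$$
The modified chain satisfies Assumption 1 with $\mu_l$ given by the normalized envelope. Take $a^2=2\log(2d/\varepsilon)$. For fixed $d$ and $T$, Propositions 3 and 4 then give root mean square error $O(\varepsilon)$ for the original price at cost $O(\varepsilon^{-2}\log^{d+2}(1/\varepsilon))$.

The example also shows a limitation. The constant $L$ grows exponentially with $d$, and it grows as the exercise dates move closer together. Bray [2022] discusses the corresponding restriction in Rust's method. We have not carried out a numerical study.

## 5. Conclusions and Directions for Further Research

For payoffs in $[0,1]$ and computable transition densities with a fixed bound $L\ge2$, we determined the cost of Bermudan pricing in both the accuracy and the number of dates, up to a squared logarithm. Under Assumption 3 we determined the optimal exponent of the budget. In both cases the rate is attained by a lower and by an upper biased estimator.

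We do not know whether the logarithms or the quadratic dependence on $L$ are necessary, nor the best dependence on $T$ in the smooth case. It would also be useful to treat densities that are known only approximately, as happens when a diffusion is discretized.

## Appendix A

**Proof of Lemma 1.** The variables $\eta_j=2^j1_{\{\lambda\ge j\}}$ form a martingale with $\eta_0=1$ and $\mathbb E[(\eta_{j+1}-\eta_j)^2]=2^j$. Summation by parts gives
$$W-\Phi_J=\sum_{j=1}^J(\eta_j-1)(\Phi_j-\Phi_{j-1})=\sum_{j=0}^{J-1}(\eta_{j+1}-\eta_j)(\Phi_J-\Phi_j).$$
The increments are centered and orthogonal, and $|\Phi_J-\Phi_j|\le|A_J-A_j|$. This proves the first two claims. Finally, $\mathbb E[2^\lambda]=1+\sum_{j=1}^J2^{j-1}\mathbb P(\lambda\ge j)=1+J/2$. □

In either algorithm, let $\mathcal G_l$ be generated by the Phase 1 variables at dates $l+1,\dots,T$. Then $\mathcal G_0\supset\dots\supset\mathcal G_T$. The functions $\hat C_l$, $\hat V_l$ and $W_l$ are $\mathcal G_l$-measurable and bounded by deterministic constants, so all moments below are finite. Put
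$$\zeta_l=\hat C_l-P_l\hat V_{l+1},\qquad \zeta_l'=C_l'-P_l\hat V_{l+1}(Z_l),\qquad R=\sum_{l<T}\mathbb E[\zeta_l(Z_l)^2].$$

For fixed $x$, rule (3) is rejection sampling with acceptance probability $1/L$. The accepted states are therefore i.i.d. with the law of $X_{l+1}$ given $X_l=x$. They carry independent levels, and both are independent of $\mathcal G_{l+1}$. In (6), stratified sampling is unbiased for the Lebesgue integral. In both cases Lemma 1 gives
$$\mathbb E[\zeta_l(x)\mid\mathcal G_{l+1}]=0\quad\text{for every }x. \tag{A.1}$$
For the same reasons, the $\zeta_l'$ are independent and centered given $(\mathcal G_0,Z)$, and $\mathbb E[(\zeta_l')^2]=\mathbb E[\zeta_l(Z_l)^2]$.

For a $\mathcal G_0$-measurable function $\phi$, write
$$\mathrm{Var}_l(\phi)=\mathbb E\big[\mathrm{Var}(\phi(Z_{l+1})\mid Z_l,\mathcal G_0)\big].$$
Also let $\delta_l=\hat V_l-V_l$. The next lemma reduces the error analysis to the one-step errors $\zeta_l$.

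**Lemma A.1.** *For either algorithm:*

(a) $\mathbb E[v^-\mid\mathcal G_0]=\mathbb E[g_{\hat\tau}(Z_{\hat\tau})\mid\mathcal G_0]\le V_0\le\mathbb E[v^+]$.

(b) $\mathbb E[(\hat C_0(x_0)-C_0(x_0))^2]+\sum_{l<T}\mathrm{Var}_l(\delta_{l+1})\le R$. *In particular,* $\mathbb E[(v^+-V_0)^2]\le R$.

(c) $\mathbb E[(v^--V_0)^2]\le25R$.

(d) *If Assumption 2 holds and $\mathbb E[(\hat C_l(x)-C_l(x))^2]\le\rho^2$ for all $l$ and $x$, where $0<\rho\le1$, then*
$$V_0-\mathbb E[v^-]\le\Big(\sum_{l<T}K_l\Big)\rho^2\log(e/\rho).$$

**Proof.** (a) Given $\mathcal G_0$, $\hat\tau$ is a stopping time of $Z$, and $\hat C_l(Z_l)=\hat V_l(Z_l)$ for $l<\hat\tau$. Since the $\zeta'_l$ are centered, the Markov property gives
$$\mathbb E[v^-\mid\mathcal G_0]=\mathbb E\Big[\hat V_0(Z_0)+\sum_{l<\hat\tau}\big(\hat V_{l+1}(Z_{l+1})-\hat V_l(Z_l)\big)\,\Big|\,\mathcal G_0\Big].$$
The expression inside telescopes to $\hat V_{\hat\tau}(Z_{\hat\tau})=g_{\hat\tau}(Z_{\hat\tau})$, whose conditional mean is at most $V_0$.

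For the upper bias we use the argument of Broadie and Glasserman [2004]. Jensen's inequality and (A.1) give $\mathbb E[\hat V_l]\ge\max(g_l,P_l\mathbb E[\hat V_{l+1}])$. By backward induction, $\mathbb E[\hat V_l]\ge V_l$.

(b) Let $e_l=\mathbb E[(\hat C_l-C_l)(Z_l)^2]$ and $e_T=0$. Then $\mathbb E[\delta_l(Z_l)^2]\le e_l$. We have $\hat C_l-C_l=P_l\delta_{l+1}+\zeta_l$, and the two terms are orthogonal by (A.1). Hence
$$e_l=\mathbb E[\delta_{l+1}(Z_{l+1})^2]-\mathrm{Var}_l(\delta_{l+1})+\mathbb E[\zeta_l(Z_l)^2].$$
Bound the first term on the right by $e_{l+1}$ and sum over $l$.

(c) Let $B_k=\sum_{l=k}^{T-1}\zeta_l(Z_l)$. By (A.1) and the independence of $Z$ and $\mathcal G_0$, the sequence $B_T,B_{T-1},\dots,B_0$ is a martingale for the $\sigma$-fields $\mathcal G_k\vee\sigma(Z)$. Thus $\mathbb E[B_0^2]=R$, and Doob's inequality gives $\mathbb E[\max_kB_k^2]\le4R$. Now
$$v^--V_0=(v^+-V_0)+\sum_{l<\hat\tau}\zeta_l'-B_0+B_{\hat\tau}.$$
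Since $\hat\tau$ is determined by $(\mathcal G_0,Z)$, the sum has second moment at most $R$. The four terms therefore have $L^2$ norms at most $\sqrt R$, $\sqrt R$, $\sqrt R$ and $2\sqrt R$.

(d) Optional stopping gives
$$V_0-\mathbb E[g_{\hat\tau}(Z_{\hat\tau})]=\mathbb E\Big[\sum_{l<\hat\tau}(V_l-C_l)(Z_l)+(V_{\hat\tau}-g_{\hat\tau})(Z_{\hat\tau})\Big].$$
Put $\Delta_l=|C_l-g_l|(Z_l)$. Date $T$ contributes nothing. A date $l<T$ contributes only if the decision there is wrong. In that case it contributes $\Delta_l$, and $|\hat C_l-C_l|(Z_l)\ge\Delta_l$. By Chebyshev's inequality given $Z_l$, its mean contribution is at most
$$\mathbb E\big[\min(\Delta_l,\rho^2/\Delta_l)\big]\le\int_0^\rho\mathbb P(\Delta_l\le\rho^2/t)\,dt\le\rho^2+K_l\rho^2\log(1/\rho).$$
Here we split the integral at $t=\rho^2$. Finally, $K_l\ge1$ because $\Delta_l\le1$. □

**Lemma A.2.** *For the algorithm of Sec. 2.1, $R\le4/m$.*

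**Proof.** Given $\mathcal G_{l+1}$, the summands in (4) are i.i.d. Let $s_l(x)$ be their conditional variance, and put
$$S_l=\mathbb E[s_l(Z_l)],\qquad S_T=0,\qquad S=\sum_{l<T}S_l.$$
Then $R=S/m$. Since the averages in (4) are nested,
$$\mathbb E\big[(A_{l,J}(x)-A_{l,j}(x))^2\mid\mathcal G_{l+1}\big]=s_l(x)\Big(\frac1{n_j}-\frac1m\Big).$$
Write $\mathrm{Var}_\lambda$ for the variance over the level alone. Lemma 1 and the choice $n_j=J2^{j+1}$ give
$$\mathbb E[\mathrm{Var}_\lambda W_l(Z_l,\lambda)]\le\sum_{j=0}^{J-1}\frac{2^j}{n_j}S_l=\frac{S_l}2 .$$
This also holds for $l=T$, where both sides vanish. By the law of total variance,
$$S_l=\mathrm{Var}_l(\hat V_{l+1})+\mathbb E[\mathrm{Var}_\lambda W_{l+1}(Z_{l+1},\lambda)]\le\mathrm{Var}_l(\hat V_{l+1})+\frac{S_{l+1}}2 .$$
Summing over $l$ yields
$$\frac S2\le\sum_{l<T}\mathrm{Var}_l(\hat V_{l+1}). \tag{A.2}$$

For the true values we have $0\le1-V_l\le1-C_l$, so
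$$\begin{aligned}\mathrm{Var}_l(V_{l+1})&=\mathbb E[(1-V_{l+1}(Z_{l+1}))^2]-\mathbb E[(1-C_l(Z_l))^2]\\&\le\mathbb E[(1-V_{l+1}(Z_{l+1}))^2]-\mathbb E[(1-V_l(Z_l))^2].\end{aligned}$$
Hence $\sum_l\mathrm{Var}_l(V_{l+1})\le1$. Apply Minkowski's inequality to $\hat V_{l+1}=V_{l+1}+\delta_{l+1}$ in (A.2), and use Lemma A.1(b). We obtain
$$\sqrt{S/2}\le1+\sqrt{S/m}.$$
As $m\ge48$ and $2^{-1/2}-48^{-1/2}>1/2$, it follows that $S\le4$. □

**Proof of Propositions 1, 2 and 4.** The functions in (4) do not depend on the initial state. Lemmas A.1(b) and A.2 therefore also apply to the chain started from $x$ at date $l$, which proves Proposition 1. Proposition 2 follows from Lemma A.1(a) and (d) with $\rho^2=4/m$, since $\log(e/\rho)\le\log m$. Proposition 4 follows from Lemma A.1(a), (b) and Lemma A.2. □

**Proof of Proposition 3.** The error bound follows from Lemmas A.1(c) and A.2. For the cost, let $N_l$ be the number of Phase 1 entries generated at date $l$, with $N_0=0$. There are at most $Q_l=N_l+m+1$ queries at date $l$, and they are independent of the Phase 1 list at date $l+1$.

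Condition on these queries. For each one, the index of its $m$th neighbor is a sum of $m$ independent geometric variables of mean $L$. Such a variable $G$ is stochastically dominated by $1+L\mathcal E$, where $\mathcal E$ is standard exponential. As $L\ge1$,
$$\mathbb E[e^{G/(2L)}]\le2e^{1/(2L)}\le e^2 .$$
The number $N_{l+1}$ is at most the largest of these indices. Bound the maximum of their exponentials by the sum and apply Jensen's inequality:
$$\mathbb E[N_{l+1}\mid\text{queries}]\le2L(2m+\log Q_l)\le4Lm+2L\log(4L)+\frac{Q_l}2 .$$
The last step uses $\log u\le u$ with $u=Q_l/(4L)$. By induction, for every $l$,
$$\mathbb E[Q_l]\le8Lm+4L\log(4L)+2(m+1)=O\big(L(m+\log L)\big).$$

A query of level $\lambda$ scans $Ln_\lambda$ entries on average. The number $N_l$ is independent of the levels at date $l$, because rule (3) does not involve them. The expected number of entries scanned for date $l$ is thus at most
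$$L\,J(J+2)\,\mathbb E[Q_l]+Lm,$$
where the last term accounts for the query $(Z_l,J)$. Step 1 costs $O(LmT)$, and Steps 3 and 4 cost at most a constant times Steps 1 and 2. Since $J\le\log_2m$, summing over the dates proves the claim. □

**Proof of Proposition 5.** Constants in this proof depend only on $d,r,L$.

*Approximation.* On each grid cell, $\bar f_l$ is a convex combination of vertex values, and the interpolation reproduces affine functions. Hence $|f_l-\bar f_l|=O(h^r)$. Also
$$|C_l(x)-C_l(x')|\le\int|f_l(x,y)-f_l(x',y)|\,dy,$$
and $\min(r,1)\ge r/2$. So the $V_l$ are $(r/2)$-Hölder, uniformly in $l$. It follows that $f_l(x,\cdot)V_{l+1}(\cdot)$ oscillates by $O(h^r)$ on a cube of side $h^2$.

*Error.* Put $\theta=Jh^{2r}=JM^{-r/d}$ and $a_T=z_T=0$. For $l<T$ let
$$a_l=\sup_x\mathbb E[(\hat C_l(x)-C_l(x))^2],\qquad z_l=\sup_x\mathbb E[(W_l(x,\xi)-\hat V_l(x))^2],$$
where $\xi$ is an independent mark. The points and marks at date $l+1$ are independent of $\mathcal G_{l+1}$, so Lemma 1 gives
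$$\mathbb E[(w_k-V_{l+1}(Y_k))^2]\le a_{l+1}+z_{l+1}. \tag{A.3}$$

Given $\mathcal G_l$, the quantity $A_j$ in (7) has mean $A_J$ and variance $O(2^{-j}h^{2r}M^{-1}\sum_kw_k^2)$. By Lemma 1 and (A.3), for some $D\ge1$,
$$z_l\le D\theta\,(1+a_{l+1}+z_{l+1}). \tag{A.4}$$

Given $\mathcal G_{l+1}$, the summands in (6) are independent. Bound the variance of the $k$th by its mean square distance from $f_l(x,y_k)V_{l+1}(y_k)$, where $y_k$ is the center of cube $k$. Using (A.3) and the oscillation bound, and enlarging $D$, we get
$$\sup_x\mathbb E[\zeta_l(x)^2]\le\frac DM(\theta+a_{l+1}+z_{l+1}). \tag{A.5}$$
By (A.1) and Jensen's inequality, we also have $a_l\le a_{l+1}+\sup_x\mathbb E[\zeta_l(x)^2]$.

Choose $M_0$ so that $4De^D\theta\le1$ for $M\ge M_0$. We claim that
$$z_l\le3D\theta,\qquad a_l\le4D\theta\big[(1+D/M)^{T-l}-1\big]\le4De^D\theta\,T/M. \tag{A.6}$$
The last inequality holds because $T\le M$. The claim is true at $l=T$. If it holds at $l+1$, then $a_{l+1},z_{l+1}\le1$, and (A.4) gives the bound on $z_l$. Moreover (A.5) gives
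$$a_l\le(1+D/M)a_{l+1}+4D^2\theta/M,$$
which yields the bound on $a_l$.

By (A.5) and (A.6), both $R$ and $\max_la_l$ are $O(TM^{-1-r/d}\log M)$. Lemma A.1, with $\rho^2=4De^D\theta T/M$ in part (d), now gives all the error statements.

*Cost.* Write $\bar f_l(x,y)=\sum_{p,q}\psi_p(x)f_l(p,q)\psi_q(y)$. Here $p$ and $q$ range over the $(n+1)^d$ grid nodes of $\mathcal A$, and at most $2^d$ of the hat functions $\psi_p$ are nonzero at any point. All the sums $\sum_k\psi_q(Y_k)w_k$ together cost $O(M)$. Forming the matrix $(f_l(p,q))$ and multiplying by it costs $O((n+1)^{2d})=O(M)$. After this, the first term of (7) costs $O(1)$ for any $x$.

An evaluation of $W_l$ then costs $O(2^\lambda)$. This includes the case $\lambda=J$, since $M\le2^J$. By Lemma 1 the mean cost is $O(J)$. The two phases need at most $2M$ such evaluations per date, and $O(M)$ further work per date for $\hat C_l(Z_l)$ and $C'_l$. The path $Z$ costs $O(LT)$ by rejection. The total is $O(TM\log M)$. □

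**Proof of Theorem 1.** For (i), choose the largest $m=J2^{J+1}$ with $2D_0L^2Tm\log^2m\le\Gamma$, where we may assume $D_0\ge1$. When $\Gamma/T$ is large in terms of $L$, we have $J\ge3$ and $\log L\le m\le\Gamma/T$. Consecutive values of $m$ differ by a factor of at most 3, so
$$1/m=O\big(L^2T\Gamma^{-1}\log^2(\Gamma/T)\big).$$
Now apply Propositions 2–4.

For (ii), choose the largest $M=n^{2d}$ with $D_1TM\log\Gamma\le\Gamma$, where we may assume $D_1\ge1$. Consecutive values differ by a factor of at most $4^d$, so $M$ is of order $\Gamma/(T\log\Gamma)$. For $D$ large enough, $M\ge\max(T,M_0)$, and Proposition 5 applies. □

**Proof of Proposition 6.** In both parts take $g_l=0$ for $l<T$, so that $V_0=\mathbb E[g_T(X_T)]$.

(i) Split $\mathcal A$ into two halves $B$ and $B^c$ with $x_0\in B^c$, and let $g_T=1_B$. Divide $B^c$ into $n$ cells of equal volume. Take bits $\omega_{l,i}$ for $1\le l<T$ and $1\le i\le n$.

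From a state $x$ at date $l$, the chain moves to a uniform point of $B$ if $x\in B$, or if $l\ge1$ and $x$ lies in a cell $i$ with $\omega_{l,i}=1$. Otherwise it moves to a uniform point of $B^c$. The densities are at most 2, and
$$V_0=1-\prod_{l=1}^{T-1}\Big(1-\frac1n\sum_{i=1}^n\omega_{l,i}\Big).$$

Put $\varepsilon=\min(1,\sqrt{T/\Gamma})$, $p_0=1/(2T)$ and $p_1=(1+\varepsilon)p_0$. Under prior $k\in\{0,1\}$, let the bits be i.i.d. Bernoulli$(p_k)$. As $n\to\infty$, $V_0$ converges in $L^2$ to $u_k=1-(1-p_k)^{T-1}$, and
$$u_1-u_0\ge(T-1)(1-1/T)^{T-2}\,\frac{\varepsilon}{2T}\ge\frac{\varepsilon}{4e}.$$

The answer to any request depends on at most one bit, and we may reveal that bit to the algorithm. By the chain rule, the Kullback–Leibler divergence of the law of its observations under prior 1 from that under prior 0 is at most
$$\Gamma\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{\Gamma\varepsilon^2}{T}\le1 .$$
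When the divergence is at most $\kappa$, the two error probabilities of any test sum to at least $e^{-\kappa}/2$ (Tsybakov [2009], Lemma 2.6). So under one of the priors, the output is at distance at least $\varepsilon/(8e)$ from $u_k$ with probability at least $1/(4e)$. Letting $n\to\infty$ shows that the worst-case MSE is at least $c\varepsilon^2$.

(ii) We follow the argument of Bakhvalov [1959] for integration. Let $g_T(y)=y_1$, and let $f_l\equiv1$ for $l<T-1$. Let $q$ be the smallest multiple of 4 with $n:=q^{2d}/4\ge4\Gamma$. Divide $\{(x,y):y_1\ge3/4\}$ into $n$ cubes of side $1/q$. In cube $i$, place a rescaled copy $\varphi_i$ of a fixed smooth nonnegative bump, supported in the interior and of height $c_1q^{-r}$.

Write $y^-$ for $y$ with $y_1$ replaced by $1-y_1$. For signs $\omega_i=\pm1$, put
$$f_{T-1}(x,y)=1+\sum_{i=1}^n\omega_i\big(\varphi_i(x,y)-\varphi_i(x,y^-)\big).$$
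The supports are disjoint. For small $c_1=c_1(d,r)$, this is therefore a transition density satisfying Assumptions 1 and 3 with $L=2$. Since $X_{T-1}$ is uniform,
$$V_0=\frac12+\sum_i\omega_ib_i,\qquad b_i=\iint\varphi_i(x,y)(2y_1-1)\,dx\,dy\ge c_2q^{-r-2d}.$$

Take the signs independent and uniform. A requested draw can be produced by rejection from two density evaluations on average, and each evaluation depends on at most one sign. Reveal these signs. On average at most $2\Gamma\le n/2$ are revealed, and given the observations the others remain independent and uniform. The MSE averaged over the signs is at least the expected conditional variance of $V_0$. This is at least
$$\frac n2\,c_2^2\,q^{-2r-4d}\ge c\,\Gamma^{-1-r/d}. \qquad\square$$
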